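# When Does Outer Nesterov Momentum Inherit the Stability of Inner SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-phase training, several workers each run a block of SGD steps, and an outer optimizer applies Nesterov momentum to their average displacement. Suppose that a block is known to be mean-square stable when one worker simply repeats it. We ask how many workers then guarantee stability with outer momentum. On random quadratics the answer depends on whether the block is reversible in time. For reversible blocks, which include those with i.i.d. steps, we find the exact number in closed form. It depends on neither the dimension nor the number of local steps. Without reversibility, either one worker always suffices or the worst-case number is exponential in the dimension. We locate the boundary between these regimes and identify the exponential rate. At the outer hyperparameters of DiLoCo, and for blocks with positive-semidefinite mean, the count is exactly 7 in the reversible case and exceeds $9.8^n$ in large dimension $n$ in the general case. Varying the batch size or the learning rate inside the block is enough to produce this growth.

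## 1 Introduction

Methods such as DiLoCo (Douillard et al., 2023) reduce communication by wrapping a second optimizer around an existing training procedure. In round $t$, each of $W$ workers takes $K$ local steps from $\theta_t$. Their displacements are averaged into a pseudo-gradient $P_t$, and the outer update is

$$
u_t=\beta u_{t-1}+P_t,\qquad \theta_{t+1}=\theta_t-\alpha(\beta u_t+P_t),\qquad \alpha>0,\quad 0\le\beta<1. \tag{1}
$$

Sharma et al. (2026) characterize the mean-square stability of (1) on random quadratics. Provided that the mean dynamics are stable, $W$ must exceed a spectral radius called the loop gain. Computing it requires the second moments of an entire block, which are rarely available. A more common piece of information is that the inner optimizer is stable by itself. They show that this is enough, under the mean condition, once $K$ passes a problem-dependent threshold. Their argument, however, needs blocks long enough to nearly solve the problem in one round.

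We determine what inner stability guarantees at every $K$. The answer rests on a symmetry that their criterion does not use: transposing a product of symmetric SGD steps reverses their order in time.

We prove three groups of results.

1. For reversible blocks, we find the exact number of workers at which (1) inherits stability on all problems (Theorem 2). The worst case is one-dimensional.
2. We deduce a rule for the total batch size, a guarantee for schedules and unequal workers, and an explicit convergence rate (Section 5).
3. For general blocks, one worker always suffices if $\alpha\le(1-\beta)^2/(1-\beta+2\beta^2)$. Above this value the worst-case count is exponential in the dimension, at a rate that we determine (Theorem 6). Exponential growth occurs for every rational linear outer optimizer with effective learning rate above one (Proposition 7).

## 2 Related Work

Our starting point is the criterion of Sharma et al. (2026). They also give its closed form in one dimension, and a small-$\alpha$ expansion containing the ratio $\alpha/((1-\beta)W)$, which is familiar from the noise scale of Smith and Le (2018). We borrow their generating function and their use of Littlewood's subordination principle, with which they compare two momenta at a fixed $\alpha$. Our lower bound measures what happens when subordination fails. Agarwala (2026) treats stochastic two-phase dynamics without momentum in a high-dimensional limit, and momentum without noise.

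For ordinary SGD, Mulayoff and Michaeli (2024) use the symmetry of the second-moment map to obtain an exact stability threshold. With momentum this map is no longer symmetric, but we show that their idea applies to the two factors of the loop gain. For $K=1$, Andreyev et al. (2026) study how momentum moves the stability boundary, and Wang et al. (2026) give an exact criterion for Gaussian features. We know of no earlier sharp worker count that holds for all problems, and no earlier separation between reversible and irreversible noise.

Momentum is known to convert large batches into faster convergence for one-step methods (Woodworth and Srebro, 2021; Bollapragada et al., 2022; Garg and Dereziński, 2026). Proposition 5 is a result of this kind. Its additions are that it covers multi-step blocks, uses the true inner rate of each instance, and has the exact leading constant.

Symmetrizing a sweep before accelerating it is classical for linear solvers (Young, 1971), where the purpose is to remove complex eigenvalues of the iteration matrix. The obstruction that we find is different. In our examples the mean iteration matrix is already symmetric and positive semidefinite, and only the noise is irreversible.

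## 3 Setup

### 3.1 Blocks and the loop gain

The minibatch losses are quadratics on $\mathbb R^n$ with random Hessians $H\succeq0$ and a common minimizer $\theta^*$. Inner step $k$ multiplies the error $e=\theta-\theta^*$ by $Q_k=I-\eta_kH_k$. A worker therefore reports $(I-M)e$, where $M=Q_{K-1}\cdots Q_0$.

More generally, we call any random real matrix $M$ with finite second moments a *block*. Workers and rounds use independent copies of it. Write $\bar M=\mathbb E M$ and $\bar D=I-\bar M$. The notation $\bar M\succeq0$ includes symmetry. On symmetric matrices, define

$$
\mathcal M(X)=\mathbb E[MXM^\top],\qquad \mathcal V(X)=\mathcal M(X)-\bar MX\bar M^\top .
$$

The second moment of $(e_t,u_{t-1})$ evolves under

$$
\mathcal L_W(X)=AXA^\top+\tfrac1W\,\mathsf B\,\mathcal V(\mathsf EX\mathsf E^\top)\,\mathsf B^\top,
$$

$$
A=\begin{bmatrix}I-\alpha(1+\beta)\bar D&-\alpha\beta^2I\\ \bar D&\beta I\end{bmatrix},\qquad
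\mathsf B=\begin{bmatrix}-\alpha(1+\beta)I\\ I\end{bmatrix},\qquad
\mathsf E=\begin{bmatrix}I&0\end{bmatrix}.
$$

The outer iteration is *mean-square stable* if $\rho(\mathcal L_W)<1$, where $\rho$ is the spectral radius. When $\rho(A)<1$, put $\Phi_t=\mathsf EA^t\mathsf B$. The *noise gain* and the *loop gain* are

$$
\mathcal G_{\alpha,\beta}(Y)=\sum_{t\ge0}\Phi_tY\Phi_t^\top,\qquad
\ell(\alpha,\beta)=\rho(\mathcal V\circ\mathcal G_{\alpha,\beta}).
$$

We use three facts from Sharma et al. (2026, Theorem 1, Corollary 4 and the proof of Proposition 2).

- **(F1)** $\rho(\mathcal L_W)<1$ if and only if $\rho(A)<1$ and $\ell(\alpha,\beta)<W$.
- **(F2)** If $\bar D$ has real spectrum, then $\rho(A)<1$ if and only if each of its eigenvalues satisfies $0<\alpha\lambda<\alpha_{\max}:=2(1+\beta)/(1+2\beta)$.
- **(F3)** With $p(w)=(1+\beta)w-\beta w^2$,
$$
\sum_{t\ge0}\Phi_tw^{t+1}=-\alpha p\,[I-(I-\alpha\bar D)p]^{-1},\qquad \det(I-wA)=\det[I-(I-\alpha\bar D)p].
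$$

### 3.2 Stable and reversible blocks

**Definition.** A block is *stable* if its *gap* $\delta=1-\rho(\mathcal M)$ is positive. It is *reversible* if $M^\top$ has the same law as $M$.

Stability of a block is stability of (1) at $(\alpha,\beta,W)=(1,0,1)$. By (F1), it means that $\rho(\bar M)<1$ and $\ell(1,0)<1$. For i.i.d. steps it is the mean-square stability of plain SGD.

An SGD block is reversible whenever $(Q_0,\dots,Q_{K-1})$ has the same law as its reversal. At a constant rate and batch size, this covers i.i.d. minibatches, sampling without replacement inside the block, and reuse of a single minibatch. With independent minibatches it also covers every palindromic schedule. For i.i.d. steps, $\bar M=(I-\eta\bar H)^K$ with $\bar H=\mathbb EH$, so $\bar M\succeq0$ if $K$ is even or $\eta\bar H\preceq I$.

## 4 The Worker Count for Reversible Blocks

### 4.1 The noise gain between two modes

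Suppose that $\bar D$ is symmetric, with eigenvalues $\lambda_i$. In its eigenbasis, $\mathcal G_{\alpha,\beta}$ multiplies entry $(i,j)$ by a number $k(\lambda_i,\lambda_j)$, and $\mathcal G_{1,0}$ multiplies it by $1/(\lambda_i+\lambda_j-\lambda_i\lambda_j)$. On the diagonal, the ratio of the two is

$$
g(\lambda)=\frac{\alpha(2-\lambda)\,[1+\beta+\beta(1+2\beta)\alpha\lambda]}{[2(1+\beta)-(1+2\beta)\alpha\lambda]\,[1-\beta+\beta\alpha\lambda]}. \tag{2}
$$

Because the Hessians need not commute, the off-diagonal entries also matter. The next lemma bounds each of them by a single mode at the harmonic mean (proof in Appendix A.2).

> **Lemma 1 (Harmonic-mean inequality).** Let $\lambda,\mu\in(0,2)$ with $\alpha\lambda,\alpha\mu<\alpha_{\max}$. Then
> $$0<(\lambda+\mu-\lambda\mu)\,k(\lambda,\mu)\le g\Big(\frac{2\lambda\mu}{\lambda+\mu}\Big),$$
> with equality on the right if $\lambda=\mu$. On $0\le\alpha\lambda<\alpha_{\max}$, the function $g$ is non-increasing if $\alpha\le\alpha_{\max}/2$ and convex otherwise.

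### 4.2 The exact count

In both cases of Lemma 1, the maximum of $g$ over an interval is attained at an endpoint. For $\alpha<\alpha_{\max}$, define

$$
\Gamma=\max\{g(0),g(1)\}=\max\left\{\frac{\alpha}{1-\beta},\ \frac{\alpha[1+\beta+\alpha\beta(1+2\beta)]}{[2(1+\beta)-\alpha(1+2\beta)]\,(1-\beta+\alpha\beta)}\right\}. \tag{3}
$$

> **Theorem 2 (Inheritance of stability).**
>
> (i) Let the block be reversible with $\rho(\bar M)<1$. Let $\lambda_-\le\lambda_+$ be the extreme eigenvalues of $\bar D$, and assume $\alpha\lambda_+<\alpha_{\max}$. Then
> $$\ell(\alpha,\beta)\le\max\{g(\lambda_-),g(\lambda_+)\}\,\ell(1,0),$$
> with equality if $\lambda_-=\lambda_+$.
>
> (ii) The outer iteration is mean-square stable for every stable reversible block with $\bar M\succeq0$ if and only if $\alpha<\alpha_{\max}$ and $W\ge\Gamma$.
>
> (iii) It is mean-square stable for every stable reversible block if and only if $\alpha\le\alpha_{\max}/2$ and $W\ge\alpha/(1-\beta)$.
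>
> The conditions are already necessary for one-dimensional i.i.d. SGD, at any fixed $K$ in (ii) and any fixed odd $K$ in (iii).

The proof is in Appendix A.3. The first term of (3) comes from directions in which a block makes almost no progress, and the second from directions that it solves in the mean.

**The DiLoCo setting.** At $(\alpha,\beta)=(0.7,0.9)$ the two terms are $7$ and about $1.91$. Seven workers therefore preserve the stability of i.i.d. SGD on every random quadratic at every even $K$, and six do not.

The value $\alpha/(1-\beta)$ is approached on ordinary isotropic regression. Take $H=aa^\top$ with $a$ uniform on the unit sphere. Then $\bar M=(1-\eta/n)^KI$ and $\rho(\mathcal M)=(1-\eta(2-\eta)/n)^K$. Letting $\eta\uparrow2$ and then $n\to\infty$ in the equality case of (i) gives $\ell(\alpha,\beta)\to\alpha/(1-\beta)$.

## 5 Implications for Batch Sizes, Schedules and Rates

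The results of this section are proved in Appendices A.4 and A.5.

### 5.1 The total batch

Consider i.i.d. steps whose minibatches contain $b$ samples drawn with replacement. The second-moment map of one step is $\mathcal Q_b=\mathcal Q_\infty+\mathcal C/b$. Here $\mathcal Q_\infty(X)=\bar QX\bar Q$ with $\bar Q=I-\eta\bar H$, and $\mathcal C$ is the noise map of a single-sample step. When $\rho(\bar Q)<1$, Sharma et al. (2026) show that SGD is stable exactly when $b>b_c:=\rho(\mathcal C\circ(\mathcal I-\mathcal Q_\infty)^{-1})$. Any excess of $b$ over $b_c$ can be traded for workers.

> **Corollary 3 (Total batch).** Let $\rho(\bar Q)<1$, $\bar Q^K\succeq0$, $b\ge b_c$ and $\alpha<\alpha_{\max}$. Then $\ell(\alpha,\beta)\le\Gamma b_c/b$, so the outer iteration is mean-square stable whenever $Wb>\Gamma b_c$. If $\Gamma=\alpha/(1-\beta)$, this bound on the loop gain is sharp for each $K$ and each value of $b_c/b$.

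### 5.2 Schedules and unequal workers

Reversibility can be dropped if every inner step is stable by itself.

> **Proposition 4 (Stable steps).** Let the workers be independent and share a minimizer. Each may have its own data distribution, number of steps, and deterministic schedule of rates and batch sizes, with independent minibatches. Suppose that every single step is a stable block and that every worker's mean block is positive semidefinite. Then $\alpha<\alpha_{\max}$ and $W\ge\Gamma$ imply mean-square stability.

### 5.3 The inherited rate

> **Proposition 5 (Rate).** Let the block be reversible, with $\bar M\succeq0$ and gap $\delta>0$. Let $\alpha\le1$, $\beta\ge1/\sqrt2$ and $W>\alpha/(1-\beta)$. Then
> $$\rho(\mathcal L_W)<\frac1{1+r},\qquad r=\min\Big\{\frac{\alpha\delta}{1-\beta},\ 1-\beta-\frac\alpha W\Big\}.$$

Thus the ratio $\alpha/(1-\beta)$ that sets the worker count also multiplies a small gap. This factor cannot be improved, since the noiseless scalar block $M=\sqrt{1-\delta}$ has $\rho(\mathcal L_W)=1-\alpha\delta/(1-\beta)+O(\delta^2)$. If $1/W+\sqrt\delta\le1-1/\sqrt2$, the choice $\alpha=1$ and $1-\beta=1/W+\sqrt\delta$ gives

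$$
\frac1r=\frac1{W\delta}+\frac1{\sqrt\delta}.
$$

## 6 Irreversible Blocks

### 6.1 One worker or exponentially many

A schedule can be stable as a whole even though some of its steps are not, and Section 5 does not cover this case. For $\alpha<\alpha_{\max}$, let $\Gamma_n$ be the supremum of $\ell(\alpha,\beta)$ over all stable blocks on $\mathbb R^n$ with $\bar M\succeq0$. All such blocks have stable mean dynamics. By (F1), more than $\Gamma_n$ workers always suffice, and fewer than $\Gamma_n$ do not. Define

$$
\alpha_0=\frac{(1-\beta)^2}{1-\beta+2\beta^2},\qquad
\phi=\frac{\alpha p}{1-(1-\alpha)p},\qquad
R=\sup_{0\le m<1}\ \max_{|w|=1}\left|\frac{\phi(w)-m}{1-m\phi(w)}\right|^2. \tag{4}
$$

> **Theorem 6 (The cost of irreversibility).**
>
> (i) If $\alpha\le\alpha_0$, one worker gives mean-square stability for every stable block, with no further assumption on $\bar M$.
>
> (ii) If $\alpha_0<\alpha<\alpha_{\max}$, then $1<R<\infty$,
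> $$\Gamma_n\le\Gamma\,\frac{R^n-1}{R-1},\qquad\text{and}\qquad\lim_{n\to\infty}\Gamma_n^{1/n}=R.$$
>
> (iii) For $\alpha<\alpha_{\max}$, loop gains arbitrarily close to $\Gamma_n$ arise from stable SGD blocks on finite data sets, of either of the following kinds:
>
> - (a) in dimension $n$, a single-sample step followed by a full-batch step at the same rate;
> - (b) in dimension $n+2$, steps on i.i.d. single samples with a deterministic schedule satisfying $\eta_k\bar H\preceq I$.

The proof is in Appendix A.6. At $(\alpha,\beta)=(0.7,0.9)$ we have $\alpha_0=1/172$, and evaluating (4) at $m=0.86$ and $w=(35+12i)/37$ gives $R>9.8$.

The mechanism can be seen with rank-one noise. In that case there is a rational function $f$ with $\ell(1,0)=\|f\|^2$ and $\ell(\alpha,\beta)=\|f\circ\phi\|^2$, in the norm of the Hardy space $H^2$. Inner stability controls $f$ on the unit circle. Once $\alpha>\alpha_0$, outer momentum evaluates $f$ outside that circle, where a rational function of degree $n$ can be exponentially larger.

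### 6.2 Other outer optimizers

Consider a linear outer step $\theta_{t+1}=\theta_t-\sum_{j=0}^th_jP_{t-j}$, where $h(w)=\sum_jh_jw^j$ is real and rational with no poles in $|w|\le1$. Its *effective learning rate* is $h(1)$, which equals $\alpha/(1-\beta)$ for (1). Assume mean stability for $0<\lambda\le1$, that is, $1-w+\lambda wh(w)\ne0$ for $|w|\le1$.

> **Proposition 7 (Any linear speed-up has this cost).** If $h(1)>1$, there is $R'>1$ with the following property. For all large $n$, some stable block of kind (a) in dimension $n$, and some starting point, make $\mathbb E\|e_t\|^2$ unbounded for every $W\le(R')^n$.

The proof is in Appendix A.7.

## 7 Discussion

Whether inner stability certifies the two-phase method depends on the order of operations inside a block. For blocks with positive-semidefinite mean that are reversible, or that consist of stable steps, the count (3) can be checked from $\alpha$ and $\beta$ alone. If only the schedule as a whole is known to be stable, no dimension-free count exists for any linear outer step of Section 6.2 that speeds up the slow directions.

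**Extensions.** Theorem 2 also reaches some stateful inner optimizers. Run heavy-ball SGD from an empty buffer on i.i.d. minibatches, and report a fixed multiple of the sum of the $K$ gradients. Each product $H_{k_j}\cdots H_{k_1}$ in the expansion of this report has a coefficient that depends only on the product of the weights attached to the gaps between its indices. Transposition is therefore the same as reversing the minibatches, and the block is reversible.

**Limitations.** Our results concern quadratics and mean-square stability, and we report no experiments. The exponential examples are constructed, and they use rare samples of large curvature. We do not claim that typical schedules behave like them, or that their individual runs diverge. Block Jacobians of neural networks need not be reversible, so Theorem 2 is not a guarantee at a network checkpoint.

## A Proofs

Symmetric matrices carry the trace inner product. A linear map on them is *positive* if it preserves positive semidefiniteness, and $\mathcal S\preceq\mathcal T$ means that $\mathcal T-\mathcal S$ is positive. The spectral radius is monotone on positive maps, and each positive map has a nonzero eigenmatrix $X\succeq0$ at its spectral radius (Berman and Plemmons, 1994). Norms and inner products of functions are those of $H^2$ on the unit disc. Throughout, $s=1+\beta$ and $\varepsilon=1-\beta$.

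### A.1 Two tools

**Lemma 8.** *Let $\mathcal G$ be a positive map that multiplies entry $(i,j)$ by $k_{ij}>0$. Let $\mathcal V$ be positive, with $\langle X,\mathcal VX\rangle\le\sum c_{ij}X_{ij}^2$ for all $X\succeq0$. Then $\rho(\mathcal V\circ\mathcal G)\le\max_{i,j}c_{ij}k_{ij}$.*

*Proof.* Take a nonzero $X\succeq0$ with $\mathcal G\mathcal VX=\varrho X$, where $\varrho=\rho(\mathcal G\circ\mathcal V)=\rho(\mathcal V\circ\mathcal G)$. Then
$$\varrho\sum X_{ij}^2/k_{ij}=\langle X,\mathcal VX\rangle\le\Big(\max_{i,j} c_{ij}k_{ij}\Big)\sum X_{ij}^2/k_{ij}.\qquad\square$$

**Lemma 9.** *Let $\sigma\neq0$, $\tau$, $a$, $a'$ be real, and let $\pi(w)=\sigma w-\tau w^2$. Suppose that $1-a\pi$ and $1-a'\pi$ have no zeros in $|w|\le1$. Put*
$$U=1-\tau^2aa',\qquad V=(1-\tau a)(1-\tau a'),\qquad J=\tau^2+\sigma^2V/U.$$
*Then $U,V,J>0$, and $\kappa=\big\langle\frac{\pi}{1-a\pi},\frac{\pi}{1-a'\pi}\big\rangle$ is nonzero and satisfies $1/\kappa=1/J-aa'$.*

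*Proof.* The number $\tau a$ is the product of the reciprocal roots of $1-a\pi$, so $|\tau a|<1$, and likewise $|\tau a'|<1$. Hence $U,V,J>0$.

Let $f=1/(1-a\pi)$ and $\tilde f=1/(1-a'\pi)$. Put $T_0=\langle f,\tilde f\rangle$, $T_1=\langle f,w\tilde f\rangle$ and $T_2=\langle wf,\tilde f\rangle$. From $f=1+a\pi f$ and its analogue for $\tilde f$,
$$T_0=1+aa'\kappa,\qquad T_1=a(\sigma T_0-\tau T_2),\qquad T_2=a'(\sigma T_0-\tau T_1).$$
The last two equations give $T_1+T_2=\sigma T_0(a+a'-2\tau aa')/U$. Therefore
$$\kappa=(\sigma^2+\tau^2)T_0-\sigma\tau(T_1+T_2)=JT_0=J(1+aa'\kappa).$$
This forces $\kappa\ne0$, and dividing by $J\kappa$ finishes the proof. $\square$

### A.2 Proof of Lemma 1

**Moving to the diagonal.** Put $x=\alpha\lambda$ and $y=\alpha\mu$. By (F3), $k(\lambda,\mu)=\alpha^2\kappa$, where $\kappa$ is as in Lemma 9 with $(\sigma,\tau,a,a')=(s,\beta,1-x,1-y)$.

Let $S=x+y$ and $t=xy/S$. Then $S\ge4t$, and $2t$ lies between $x$ and $y$. In particular $0<t<\min\{1,\alpha\}$. In these variables,
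$$1-aa'=(1-t)S,\qquad U=s\varepsilon+\beta^2(1-t)S,\qquad V=\varepsilon^2+\beta(\varepsilon+\beta t)S.$$
With $N=s^2V+\beta^2U$ we have $J=N/U$ and $N-U=s\beta(\varepsilon+2\beta t)S$. Lemma 9 becomes
$$\frac1{S\kappa}=1-t-\frac{s\beta(\varepsilon+2\beta t)}{N}.$$

At fixed $t$, $N$ is positive and non-decreasing in $S$. The right side is therefore at least its value at $S=4t$, which corresponds to $x=y=2t$. That value is positive, because $\kappa$ is then a squared norm. Finally,
$$(\lambda+\mu-\lambda\mu)\,k(\lambda,\mu)=(\alpha-t)\,S\kappa.$$
So this quantity is positive and at most its diagonal value at $2t/\alpha=2\lambda\mu/(\lambda+\mu)$.

**The diagonal.** For $x=y$, Lemma 9 simplifies to
$$\kappa=\frac{s+\beta(1+2\beta)x}{x\,[2s-(1+2\beta)x]\,(\varepsilon+\beta x)},$$
and multiplying by $x(2\alpha-x)$ gives (2). In partial fractions,
$$g=1+\frac{c_1}{2s-(1+2\beta)x}+\frac{c_2}{\varepsilon+\beta x},$$
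$$c_1=\frac{2s(1+2\beta)^2(\alpha-\alpha_{\max}/2)}{1+3\beta},\qquad c_2=\frac{2\beta^2(2\alpha\beta+\varepsilon)}{1+3\beta}\ge0.$$
The last term is convex and non-increasing. The middle term is non-increasing if $c_1\le0$ and convex if $c_1>0$. $\square$

### A.3 Proof of Theorem 2

**Part (i).** Reversibility makes $\bar M$ symmetric and $\mathcal V$ self-adjoint. Work in an eigenbasis of $\bar M$, with eigenvalues $m_i=1-\lambda_i$. The map $\mathcal G_{1,0}$ multiplies entries by $1/(1-m_im_j)>0$. Hence $\mathcal G_{1,0}^{1/2}\mathcal V\mathcal G_{1,0}^{1/2}$ is self-adjoint with spectral radius $\ell(1,0)$, which gives
$$\langle X,\mathcal VX\rangle\le\ell(1,0)\sum_{i,j}(1-m_im_j)X_{ij}^2. \tag{5}$$
Since $1-m_im_j=\lambda_i+\lambda_j-\lambda_i\lambda_j$, Lemmas 8 and 1 yield the bound. If $\bar D=\lambda I$, then $\mathcal G_{\alpha,\beta}=g(\lambda)\mathcal G_{1,0}$ and equality holds.

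**Sufficiency.** A stable block has $\ell(1,0)<1$. In (ii) all $\lambda_i$ lie in $(0,1]$, so (F2) holds and $\ell(\alpha,\beta)<\Gamma$. In (iii) they lie in $(0,2)$, so (F2) holds again. There $g$ is non-increasing, and thus $\ell(\alpha,\beta)<g(0)$. Now apply (F1).

**Necessity.** A nonnegative scalar curvature with two values can have any positive mean and any variance. We may therefore prescribe any $\mathbb EQ=q\in(-1,1)$ and any $\mathbb EQ^2=q_2\in[q^2,1)$. The block of $K$ such steps is stable and reversible. With $\lambda=1-q^K$, either (F2) fails or
$$\ell(\alpha,\beta)=g(\lambda)\,\frac{q_2^K-q^{2K}}{1-q^{2K}}, \tag{6}$$
which tends to $g(\lambda)$ as $q_2\uparrow1$.

As $q$ ranges over $[0,1)$, $\lambda$ ranges over $(0,1]$. This forces $\alpha<\alpha_{\max}$ and $W\ge\Gamma$. For odd $K$ and $q\in(-1,1)$, $\lambda$ ranges over $(0,2)$. This forces $\alpha\le\alpha_{\max}/2$ and $W\ge g(0)$. $\square$

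### A.4 Proof of Corollary 3 and Proposition 4

**Corollary 3.** Applying (5) to a single-sample step gives $\langle X,\mathcal CX\rangle\le b_c\langle X,(\mathcal I-\mathcal Q_\infty)X\rangle$. For a self-adjoint positive map, the norm equals the largest eigenvalue. So if $b_c=0$, then $\mathcal C=0$ and there is nothing to prove. Otherwise the same inequality gives $\|\mathcal Q_{b_c}\|\le1$.

The map $\mathcal V=\mathcal Q_b^K-\mathcal Q_\infty^K$ is a polynomial in $1/b$ with no constant term, whose coefficients are positive maps. Hence $\mathcal V\preceq\frac{b_c}{b}(\mathcal Q_{b_c}^K-\mathcal Q_\infty^K)$. For $X\succeq0$ this implies
$$\langle X,\mathcal VX\rangle\le\frac{b_c}b\sum(1-m_im_j)X_{ij}^2,$$
and Lemmas 8 and 1 give the bound. For sharpness, take $q_2=q^2+(b_c/b)(1-q^2)$ in (6), which remains valid at $q_2=1$, and let $q\uparrow1$.

**Proposition 4.** The second-moment map of each step is self-adjoint, so its norm is below one. There is thus a $\delta>0$ with $\|\mathcal M_w\|\le1-\delta$ for every worker $w$. The averaged block has mean $\bar M=\frac1W\sum_w\bar M_w$, with eigenvalues $m_i\in[0,1)$. Its noise map is $\widehat{\mathcal V}/W$, where $\widehat{\mathcal V}=\frac1W\sum_w\mathcal V_w$.

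For $X\succeq0$, the function $Z\mapsto\langle X,ZXZ\rangle=\|X^{1/2}ZX^{1/2}\|_F^2$ is convex on symmetric matrices. Therefore
$$\langle X,\widehat{\mathcal V}X\rangle\le(1-\delta)\|X\|_F^2-\langle X,\bar MX\bar M\rangle=\sum(1-\delta-m_im_j)X_{ij}^2. \tag{7}$$
Lemmas 8 and 1 give $\rho(\widehat{\mathcal V}\circ\mathcal G_{\alpha,\beta})<\Gamma$. Apply (F1) to the averaged block. $\square$

### A.5 Proof of Proposition 5

Since $\mathcal M$ is self-adjoint, (7) holds for $\mathcal V$. Testing it on coordinate projections gives $m_i^2\le1-\delta$. Put $z=1+r$, $\sigma=\sqrt z\,s$ and $\tau=z\beta$. As $0<r<\varepsilon$, we have $\tau\in[1/\sqrt2,1)$.

Fix $i,j$, and let $a=1-\alpha\lambda_i$, $a'=1-\alpha\lambda_j$ and $q=1-aa'$. Because $\alpha\le1$, we have $a,a'\in[0,1)$ and
$$q\ge\alpha(1-m_im_j)\ge\alpha\delta\ge\varepsilon r.$$
Define $U,V,J$ by the formulas of Lemma 9.

**A discounted kernel bound.** We claim that
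$$1/J-aa'>(\varepsilon-r)(q-\varepsilon r)\ge\frac{\alpha^2}{W}(1-\delta-m_im_j)\ge0. \tag{8}$$
The last two inequalities follow from $\varepsilon-r\ge\alpha/W$ and the bounds above.

For the first, let $\tilde J=\tau^2+(1+\tau)^2V/U$. At outer parameters $(1,\tau)$, formula (3) equals $\max\{1/(1-\tau),\,1+2\tau+2\tau^2\}$. This is $1/(1-\tau)$ because $\tau\ge1/\sqrt2$. Lemmas 1 and 9 at those parameters therefore give
$$1/\tilde J\ge aa'+(1-\tau)q=1-\tau q=:y\in(0,1].$$
Next, $\sigma^2=(1+c)(1+\tau)^2$, where
$$c=\frac r{1+\tau}\Big(\varepsilon-\frac{\beta r}{1+\tau}\Big)\in[0,\varepsilon r].$$
Thus $J=(1+c)\tilde J-c\tau^2\le[1+c(1-\tau^2y)]/y$, and so $1/J\ge y-c(1-\tau^2y)$. It follows that
$$1/J-aa'\ge(1-\tau-c)\,q-c(1-\tau^2).$$

The right side is affine in $q$, with slope $\varepsilon-\beta r-c\ge\varepsilon-r$. Its value at $q=\varepsilon r$ is
$$\frac{r^2}{1+\tau}\Big[\beta(1-\tau)-\varepsilon\Big(\varepsilon-\frac{\beta r}{1+\tau}\Big)\Big]\ge\frac{r^2}{1+\tau}\Big[\beta(\varepsilon-\beta r)-\varepsilon\Big(\varepsilon-\frac{\beta r}2\Big)\Big].$$
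The last bracket is affine in $r$. It equals $\varepsilon(2\beta-1)>0$ at $r=0$ and $\varepsilon^2(3\beta/2-1)>0$ at $r=\varepsilon$. This proves (8).

**The mean dynamics.** For $i=j$,
$$1-a^2J=\frac{1-\tau a}{1+\tau a}\big[(1+\tau a)^2-\sigma^2a^2\big],$$
so (8) gives $0\le\sigma a<1+\tau a$. Also $0\le\tau a<1$. These are the conditions for $1-a\sigma w+a\tau w^2=1-a\,p(\sqrt z\,w)$ to have no zero in $|w|\le1$. By (F3), $z\rho(A)^2<1$.

**The second moment.** By Lemma 9, the positive map $\mathcal G_z(Y)=\sum_tz^{t+1}\Phi_tY\Phi_t^\top$ multiplies entry $(i,j)$ by $\alpha^2/(1/J-aa')$. Then (7), (8) and Lemma 8 give $\rho(\mathcal V\circ\mathcal G_z)<W$.

Suppose that $\mathcal L_WY=\varrho Y$ with $\varrho\ge1/z$ and $0\ne Y\succeq0$. With $X=\mathsf EY\mathsf E^\top$,
$$Y=\frac1W\sum_{t\ge0}\varrho^{-t-1}A^t\mathsf B\,\mathcal V(X)\,\mathsf B^\top(A^\top)^t.$$
Hence $X\ne0$ and $WX\preceq\mathcal G_z\mathcal VX$. Iterating gives $\rho(\mathcal G_z\circ\mathcal V)\ge W$, a contradiction. $\square$

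### A.6 Proof of Theorem 6

**Outer momentum as a composition.** For $\alpha<\alpha_{\max}$, (F2) and (F3) show that $\phi$ is analytic on the closed disc, and that $1-m\phi$ has no zero there for $0\le m<1$. The series in (F3) equals $-\phi(I-\phi\bar M)^{-1}$. For real vectors $v,y$, put $f(\zeta)=\zeta\,v^\top(I-\zeta\bar M)^{-1}y$. Whenever the two gains are defined,
$$v^\top\mathcal G_{1,0}(yy^\top)v=\|f\|^2,\qquad v^\top\mathcal G_{\alpha,\beta}(yy^\top)v=\|f\circ\phi\|^2. \tag{9}$$

**When $\phi$ preserves the disc.** We have $\phi(1)=1$. At any other point of the unit circle, $|\phi|\le1$ is equivalent to $1+2\alpha\operatorname{Re}\frac p{1-p}\ge0$. Since $1-p=(1-w)(1-\beta w)$,
$$\operatorname{Re}\frac p{1-p}=-1+\frac1\varepsilon\Big(\frac12-\beta\operatorname{Re}\frac1{1-\beta w}\Big).$$
The infimum is approached as $w\to1$ and equals $-1/(2\alpha_0)$. So $|\phi|\le1$ on the disc if and only if $\alpha\le\alpha_0$.

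**Part (i).** Note that $\alpha_0\le1<\alpha_{\max}$. As $|\phi|\le1$ and $\rho(\bar M)<1$, the determinant
$$\det(I-wA)=(1-(1-\alpha)p)^n\det(I-\phi\bar M)$$
has no zero in the closed disc. Hence $\rho(A)<1$. Littlewood's principle states that $\|f\circ\phi\|\le\|f\|$ for every analytic self-map $\phi$ of the disc that fixes $0$ (Duren, 1970). By (9), $\mathcal G_{\alpha,\beta}\preceq\mathcal G_{1,0}$, and so $\ell(\alpha,\beta)\le\ell(1,0)<1$.

**An exact formula, and part (iii)(a).** We show that $\Gamma_n=C_n$, where
$$C_n=\sup\Big\{\frac{\|f\circ\phi\|^2}{\|f\|^2}:\ 0\ne f(\zeta)=\sum_{i=1}^n\frac{c_i\zeta}{1-m_i\zeta},\ c_i\in\mathbb R,\ m_i\in[0,1)\Big\}.$$
For a stable block with $\bar M\succeq0$, (9) gives $\mathcal G_{\alpha,\beta}\preceq C_n\mathcal G_{1,0}$. Hence $\Gamma_n\le C_n$.

Conversely, take such an $f$ with $\|f\|<1$. By continuity it suffices to treat $m_i>0$. Choose $q_i=\pm\sqrt{m_i}$ with $c_i/q_i\ge0$. Set $\bar Q=\operatorname{diag}(q_i)$, $v_i=\sqrt{c_i/q_i}$ and $y=\bar Qv$, so that $v_iy_i=c_i$.

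Take $N+1$ samples with Hessians $I-\bar Q+\xi vv^\top$, where $\xi=\sqrt N$ for one sample and $\xi=-1/\sqrt N$ for the others. For large $N$ all these Hessians are positive definite. Under uniform sampling, $\xi$ has mean zero and variance one. A single-sample step followed by a full-batch step, both at rate one, gives
$$M=\bar Q(\bar Q-\xi vv^\top)=\operatorname{diag}(m_i)-\xi\,yv^\top. \tag{10}$$
Here $\mathcal V(X)=(v^\top Xv)\,yy^\top$ has rank one. By (9), $\ell(1,0)=\|f\|^2<1$ and $\ell(\alpha,\beta)=\|f\circ\phi\|^2$. The block is thus stable, and scaling $\|f\|$ up to one proves $\Gamma_n\ge C_n$.

**The range of $R$.** Let $B_m(\zeta)=(\zeta-m)/(1-m\zeta)$. Since $|B_m(\zeta)|>1$ exactly when $|\zeta|>1$, we have $R>1$ for $\alpha>\alpha_0$.

On the unit circle $p\ne0$. With $\lambda=1-m$ and $\chi=(1-p)/(\alpha p)$,
$$B_m(\phi)=-m+(1+m)\frac\lambda{\lambda+\chi}.$$
We have $\chi(1)=0$, and $\arg\chi\to\pm\pi/2$ as $w\to1$ along the circle. So $|\lambda+\chi|\ge\lambda/2$ on an open arc around $1$. Off this arc, $\lambda+\chi$ is nonzero for all $\lambda\in[0,1]$, and by compactness it is bounded away from zero. Hence $R<\infty$.

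**Part (ii), upper bound.** In the definition of $C_n$ we may take the $m_i$ distinct, by merging equal terms and adding terms with zero coefficients. The Takenaka–Malmquist functions
$$\psi_j(\zeta)=\frac{\sqrt{1-m_j^2}\,\zeta}{1-m_j\zeta}\prod_{i<j}B_{m_i}(\zeta),\qquad 1\le j\le n,$$
form an orthonormal basis of the span of the functions $\zeta/(1-m_i\zeta)$ (Garcia et al., 2016). By the diagonal case of Lemma 1,
$$\|\psi_j\circ\phi\|^2\le R^{j-1}(1-m_j^2)\Big\|\frac\phi{1-m_j\phi}\Big\|^2=R^{j-1}g(1-m_j)\le R^{j-1}\Gamma.$$
Expanding $f$ in this basis and applying the Cauchy–Schwarz inequality gives $C_n\le\Gamma\sum_{j=0}^{n-1}R^j$.

**Part (ii), lower bound.** Fix $m\in[0,1)$. Take $f=\psi_n$, and let distinct $m_1,\dots,m_n\in(0,1)$ tend to $m$. Then $\psi_n\circ\phi$ converges uniformly on the circle, so
$$C_n\ge\int_{|w|=1}\frac{(1-m^2)|\phi|^2}{|1-m\phi|^2}\,|B_m(\phi)|^{2(n-1)}\,\frac{|dw|}{2\pi}. \tag{11}$$
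The first factor is continuous and positive almost everywhere. The $n$-th root of the integral therefore tends to $\max_{|w|=1}|B_m(\phi)|^2$. Taking the supremum over $m$ gives $\liminf C_n^{1/n}\ge R$.

**Part (iii)(b).** We approximate the two loop gains of (10). Write $M_0=\operatorname{diag}(m_i)$ and $\tilde y=M_0^{-1}y$. Add two coordinates with unit vectors $a_1,a_2$. Let $\Pi_0$ be the projection onto the original $\mathbb R^n$, and let $\Pi_1=I-a_1a_1^\top$. For small $d>0$ and large $L$, put
$$Z=(dv+a_1)(dv+a_1)^\top+(d\tilde y+a_2)(d\tilde y+a_2)^\top+(d^{-2}a_1+a_2)(d^{-2}a_1+a_2)^\top,$$
$$\bar H=\operatorname{diag}(-\log M_0,\ L^3,\ L),\qquad H=\bar H+L^4\xi Z.$$
Here $\xi$ is as above, with $N$ large enough that $H\succeq0$. The schedule consists of, in order:

- two steps at rate $L^{-4}$;
- $j$ steps at rate $L^{-2}/j$;
- one step at rate $L^{-4}$;
- $j$ steps at rate $1/j$.

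For large $L$ and then large $j$, every step satisfies $\eta_k\bar H\preceq I$.

We let $j\to\infty$, then $L\to\infty$, and then $d\to0$. A step at rate $T/j$ has
$$\mathbb E[Q\otimes Q]=I-\tfrac Tj(\bar H\otimes I+I\otimes\bar H)+O(j^{-2}).$$
So the first two moments of $j$ such steps tend to those of the deterministic matrix $e^{-T\bar H}$. As $L\to\infty$, we have $e^{-L^{-2}\bar H}\to\Pi_1$ and $e^{-\bar H}\to\operatorname{diag}(M_0,0,0)$. The first two moments of the block therefore tend to those of
$$M_d=\operatorname{diag}(M_0,0,0)\,(I-\xi_3Z)\,\Pi_1\,(I-\xi_2Z)(I-\xi_1Z),$$
where the $\xi_i$ are independent with mean zero and variance one.

The mean of $M_d$ is $\operatorname{diag}(M_0,0,0)$. Its noise map takes values in matrices supported on $\mathbb R^n$, and both noise gains preserve such matrices. Its loop gains thus equal those of its compression to $\mathbb R^n$.

In this compression, every term with one or two factors of $Z$ is $O(d^2)$, since $Z\Pi_0=O(d)$ and $\Pi_0Z\Pi_0=O(d^2)$. For the term with three factors, we have
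$$\Pi_0Z\Pi_1=d\,\tilde ya_2^\top+O(d^2),\qquad \Pi_1Z=d^{-2}a_2a_1^\top+O(1),\qquad Z\Pi_0=d\,(a_1v^\top+a_2\tilde y^\top)+O(d^2).$$
Their product is $\tilde yv^\top+O(d)$. The compression therefore tends in mean square to $M_0-\xi_1\xi_2\xi_3\,yv^\top$, which has the same first two moments as (10).

Under mean stability, loop gains are continuous in these moments. Choosing $d$ small, then $L$ large, and then $j$ large therefore gives a stable block whose loop gain is as close as desired to $\|f\circ\phi\|^2$. $\square$

### A.7 Proof of Proposition 7

Now put $\phi=wh/(1-w+wh)$. By assumption, $\phi$ is analytic on the closed disc, and $1-m\phi$ has no zero there for $0\le m<1$. Also $\phi(0)=0$. Since $1-\phi=(1-w)/(1-w+wh)$ and $h(1)>1$, we have $\phi(w)>w$ for real $w$ just below one. By the Schwarz lemma, $|\phi|>1$ somewhere on the circle.

The argument for (11) then gives $R'>1$ and, for all large $n$, a function $f$ of the form used in (10) with $\|f\|<1$ and $\|f\circ\phi\|^2>(R')^n$.

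Use the corresponding stable block (10). Write $f\circ\phi=\sum_{j\ge1}F_jw^j$ and $x_t=v^\top e_t$, and choose a deterministic start with $x_0\ne0$. The pseudo-gradient is $P_t=\bar De_t+\bar\xi_tx_ty$, where $\bar\xi_t$ is independent of the past, with mean zero and variance $1/W$. Solving the linear recurrence gives
$$x_t=\mathbb Ex_t-\sum_{j=1}^tF_j\,\bar\xi_{t-j}\,x_{t-j}.$$
The summands are centered and orthogonal, so $\mathbb Ex_t^2\ge W^{-1}\sum_{j=1}^tF_j^2\,\mathbb Ex_{t-j}^2$.

If $\mathbb Ex_t^2$ were bounded, multiplying by $\varrho^t$ and summing would give $\sum_j\varrho^jF_j^2\le W$ for every $\varrho\in(0,1)$. Hence $\|f\circ\phi\|^2\le W$, which is false for $W\le(R')^n$. $\square$
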